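\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf D}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Bregman Surrogate Algorithms that Adapt to the Whole Restricted Spectrum in Nonconvex Sparse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
She, Wang and Jin proved that the iterates of a Bregman surrogate algorithm approach a sparse target geometrically fast under a regularity condition. In their theorem and in related results, the speed is limited by the largest eigenvalue, or largest restricted eigenvalue, of the Gram matrix. This paper shows that any number of large restricted eigenvalues can be discarded. Let $\kappa$ be the lower restricted eigenvalue and $\rho_r$ the $r$-th largest one. For penalties such as SCAD and MCP and smooth, possibly nonconvex losses, a surrogate that learns its curvature has statistical error decaying as $\exp(-ct\sqrt{\kappa/\rho_r})$ after $t$ matrix--vector products, simultaneously for all $r$ up to order $t/\log(ep/\kappa)$. The convergence therefore accelerates as the run proceeds. The result allows $p\gg n$ and any starting point, and needs no side constraint. The decay continues to the minimax error level, and to the oracle level for strong signals. A lower bound for deterministic methods matches the exponent on classes of designs with a prescribed spectrum, up to a constant and one logarithmic factor in the index $r$.
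\end{abstract}

\section{Introduction}

Sparse estimators are commonly computed by iterating on an objective $l_0(X\beta)+P(\beta)$, where $X$ is an $n\times p$ design and both terms may be nonconvex. Each iteration multiplies a few vectors by $X$ or $X^\top$. The question for a statistician is how many such products bring the iterate within the noise level of the target $\beta^*$.

She, Wang and Jin \cite{SWJ} study this question for generalized Bregman surrogate algorithms. Their Theorem 5 bounds the statistical error of the $t$-th iterate by $(1+\varepsilon)^{-t}$ times the initial error, plus a term of order $\sigma^2\|\beta^*\|_0\log(ep)$. Here $\varepsilon$ comes from a regularity condition. For iterative thresholding, that condition holds on all of $\R^p$ only if $X$ has full column rank, and a large $\|X\|_2$ forces $\varepsilon$ to be small (Remark \ref{rem:cond}).

Other analyses reach $p>n$ through a side constraint, a decreasing threshold or several convex stages \cite{ANW,LW,XZ,WLZ,ILAMM,Nd}. Their speed depends on the ratio of an upper to a lower restricted eigenvalue, or on its square root when momentum is used \cite{LX}. Feng and Zhang \cite{FZ} removed the upper eigenvalue from the statistical error of concave penalized estimators. It remains in the iteration counts, and a single factor shared by the predictors makes it as large as the sparsity. Restarted mirror descent \cite{DW} needs no upper eigenvalue, but its bound also grows polynomially with the sparsity.

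In unpenalized least squares a few large eigenvalues do little harm: conjugate gradients dispose of them and then converge at the rate set by the rest of the spectrum \cite{AL}. Low-rank preconditioning carries this over to strongly convex penalized problems \cite{MJ}. It relies on the spectrum of the full Gram matrix, whose nonzero eigenvalues are of order $p/n$ even for independent predictors. More recently, low-rank models learned during the run have improved the worst-case rates for matrix games \cite{KOS} and for quadratics over norm balls \cite{Ou,Lo}. Those bounds depend on the matrix through a single norm.

This paper proves the conjugate gradient phenomenon for nonconvex sparse learning, with the \emph{restricted} spectrum in place of the spectrum. Theorem \ref{thm:main} improves Theorem 5 of \cite{SWJ} in three respects. Its regularity condition can hold when $p\gg n$. Its contraction rate improves with $t$, and is governed by the restricted eigenvalue of index about $t/\log(ep/\kappa)$. Its final error adapts to the signal strength. The final error is of the order known from \cite{FZ}; the convergence rate is the main contribution. In return, the loss must be smooth, the surrogate and its threshold change during the run, and each step solves a convex problem with a low-rank quadratic term.

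The algorithm never estimates an eigenvalue, and its iterates need not be sparse. The restricted spectrum enters through a maximal inequality, which shows that the whole trajectory effectively occupies only slightly more coordinates than $\beta^*$ does.

Section \ref{sec:basics} describes the surrogates. Section \ref{sec:analysis} studies their computational and statistical accuracy, Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:summary} concludes. The proofs are in the Appendix.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_2$ for the spectral norm. The $r$-th largest eigenvalue of a positive semidefinite $A$ is $\eig_r(A)$, taken to be zero when $r$ exceeds the size of $A$. The columns of $X$ have norm at most one, and $X_\J$ consists of those indexed by $\J$. The support of $\beta^*$ is $\J^*$, its size is $J^*$, and $s$ is an integer with $1\vee J^*\le s\le p$. The parameters $\kappa,\delta\in(0,1]$ are those of the regularity conditions below, and
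\[
\Lambda=\log(ep/\kappa),\qquad \zeta=c_0\delta^3,\qquad \varrho^2=\zeta\kappa,\qquad \theta=1-\delta^2/8,
\]
where $c_0\le 1/16$ is a small numerical constant. Unless stated otherwise, $C,c>0$ depend only on $\delta$ and may change between occurrences.

\section{Bregman surrogates with learned curvature}\label{sec:basics}

\subsection{Construction of the surrogates}

The generalized Bregman function of \cite{SWJ} is $\Delta_\psi(\beta,\gamma)=\psi(\beta)-\psi(\gamma)-\psi'(\gamma;\beta-\gamma)$, where $\psi'$ is the one-sided directional derivative. It is written $\D_\psi$ when $\psi$ is smooth and strictly convex, and $\bar\Delta_\psi$ is the average over the two orders of the arguments. Let $l(\beta)=l_0(X\beta)$, scaled so that $\nabla l_0$ is $1$-Lipschitz. Then $2\bar\Delta_l(\beta,\gamma)=\langle\nabla l(\beta)-\nabla l(\gamma),\beta-\gamma\rangle$.

A thresholding rule $\Theta$ induces the penalty $P_\Theta(x;\lambda)=\int_0^{|x|}(\Theta^{-1}(u;\lambda)-u)\,du$. We consider the rules for which
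\[
\Theta^{-1}(u;\lambda)-u=\lambda\pi(u/\lambda),\qquad \pi:[0,\infty)\to[0,1]\text{ nonincreasing},\quad \pi(0)=\pi(0+)=1 .
\]
Since $\Theta^{-1}$ is nondecreasing, $\pi$ is $1$-Lipschitz. Put $I_\Theta=\int_1^\infty\pi^2(u)\,du/u$. This is finite for the hard, SCAD, MCP and bridge rules, and infinite for soft thresholding. The objective is
\[
f(\beta;\lambda)=l(\beta)+\sum_jP_\Theta(\varrho\beta_j;\lambda/\varrho).
\]
Its penalty has slope $\lambda$ at the origin and concavity at most $\varrho^2$.

Fix a final threshold $\lambda\ge0$ and a number $R>0$ with $R\ge s\lambda^2/\kappa$. Set
\[
\mu_m=(\theta^m\kappa R/s)^{1/2},\qquad \lambda_m=\lambda\vee\mu_m,\qquad \tau_m=\lambda_m/(\kappa\Lambda).
\]
Cycle $m\ge0$ starts from $\gamma=\beta^{(m)}$. With the local linear approximation weights $w_j=\lambda_m\pi(\varrho^2|\gamma_j|/\lambda_m)$ of \cite{ZL} and an orthogonal projector $\Pi$ on $\R^n$, define
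\[
Q(\beta)=\delta\Big\{\langle\nabla l(\gamma),\beta-\gamma\rangle+\sum_jw_j(|\beta_j|-|\gamma_j|)\Big\},\qquad
g_\Pi(\beta)=Q(\beta)+\tfrac12\|\Pi X(\beta-\gamma)\|^2 .
\]
The kernel of the cycle is $\phi(\beta)=\sum_j\varphi(\beta_j)$, where
\begin{equation}\label{eq:kernel}
\varphi''(u)=\varrho^2\Big(1+\frac{\tau_m}{|u|+\tau_m/p}\Big).
\end{equation}
It is entropy-like on small coordinates, as in \cite{GHS}, and nearly quadratic on large ones. By Example 5 of \cite{SWJ}, the function $f(\gamma;\lambda_m)+\{g_\Pi+\D_\phi(\cdot,\gamma)\}/\delta$ is the Bregman surrogate $f(\cdot;\lambda_m)+\Delta_\psi(\cdot,\gamma)$ with
\[
\psi(\beta)=\{\tfrac12\|\Pi X\beta\|^2+\phi(\beta)\}/\delta+\sum_jw_j|\beta_j|-f(\beta;\lambda_m).
\]

\subsection{The algorithm}

The projector $\Pi$ starts at zero and is never reset. A level $H$ limits how far the surrogate is trusted. Cycle $m$ begins with $H=H_{m-1}/2$, where $H_{-1}=R$, and consists of one or more \emph{rounds}. A round sets $\beta_0=\gamma$ and repeats the following \emph{step} for $i=1,2,\ldots$
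\begin{enumerate}
\item Compute
\begin{equation}\label{eq:step}
\beta_i=\arg\min_\beta\ \max\{g_\Pi(\beta),-H\}+\D_\phi(\beta,\gamma).
\end{equation}
The step is of \emph{free} type if $g_\Pi(\beta_i)>-H$, and of \emph{truncated} type otherwise.
\item Put $z_i=\Pi X(\beta_i-\gamma)$ and $e_i=X(\beta_i-\gamma)-z_i$. If $e_i\ne0$, let $u_i=e_i/\|e_i\|$, store $X^\top u_i$, and replace $\Pi$ by $\Pi+u_iu_i^\top$.
\item Let $I$ be the set of steps of this round having the same type as step $i$. The round ends if $\sum_{k\in I}\|e_k\|^{-2}\ge(\zeta^2H)^{-1}$, where $1/0=\infty$.
\end{enumerate}
At the end of a round let $\bar\beta=\sum_{k\in I}\alpha_k\beta_k$, with weights $\alpha_k\propto\|e_k\|^{-2}$ summing to one. If $e_i=0$, all the weight goes to step $i$. If the type is truncated, double $H$ and begin a new round. If it is free, the cycle ends with $\beta^{(m+1)}=\bar\beta$ and $H_m=H$.

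A step uses two products with $X$ or $X^\top$, and a cycle uses two more for $\nabla l(\gamma)$. Problem \eqref{eq:step} is strongly convex and involves $X$ only through the stored vectors. As in \cite{SWJ}, surrogate problems are taken to be solved exactly. We denote by $\hat\beta_t$ the latest $\beta^{(m)}$ available after $t$ products.

The decreasing threshold follows \cite{XZ,WLZ}. The truncation is in the spirit of level methods \cite{BN}, and the weights $\alpha_k$ are those of residual smoothing in Krylov methods \cite{ZW}. Keeping a learned model from one subproblem to the next appears in \cite{KOS,Ou}.

\subsection{Examples of restricted spectra}

\begin{defn}[Restricted spectrum]
Let $\rho_0=\kappa\vee\|X\|_2^2$, and for $r\ge1$ let
\[
\rho_r=\kappa\vee\max\{\eig_r(X_\J^\top X_\J):\ |\J|\le s\Lambda^4+64r\}.
\]
\end{defn}

Thus $\rho_1$ is the usual upper restricted eigenvalue, at a logarithmically enlarged sparsity.

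\begin{ex}[Factor designs]\label{ex:factor}
If $X=X^0+X^1$ with $\operatorname{rank}X^1<r$, then $\eig_r(X_\J^\top X_\J)\le\|X^0_\J\|_2^2$, however strong the factors are. For instance, let $X=(Z+g\mathbf 1^\top)/(2\sqrt n)$, where $Z$ and $g$ have independent standard Gaussian entries and $n\ge Cs\log^5(ep)$. Standard Gaussian bounds give, with high probability, a lower restricted eigenvalue $\kappa\asymp1$ and
\[
\rho_0\gtrsim p,\qquad \rho_1\gtrsim s,\qquad \rho_2\asymp1 .
\]
\end{ex}

\begin{ex}[Arbitrary designs]\label{ex:trace}
Since $X_\J^\top X_\J$ has trace at most $|\J|$, every design satisfies $\rho_r\le s\Lambda^4/r+64$ for $r\ge1$. The leading eigenvectors may vary with $\J$, so a decaying restricted spectrum does not require global factors.
\end{ex}

\section{Algorithm analysis}\label{sec:analysis}

\subsection{Computational accuracy}

The two results of this subsection need no regularity condition. The first says that a cycle nearly satisfies the optimality condition of the surrogate with full curvature $\Pi=I$.

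\begin{pro}\label{pro:cycle}
Suppose that $\Gamma=-\inf_\beta\{Q(\beta)+\frac14\|X(\beta-\gamma)\|^2\}$ is finite in cycle $m$. Then the cycle ends, $H_m\le\max\{H_{m-1}/2,4\Gamma\}$, and $\bar\beta=\beta^{(m+1)}$ satisfies, for every $\beta$,
\begin{equation}\label{eq:vi}
Q(\bar\beta)-Q(\beta)+\langle X(\bar\beta-\gamma),X(\bar\beta-\beta)\rangle
\le\D_\phi(\beta,\gamma)+\zeta\sqrt{H_m}\,\|X(2\bar\beta-\gamma-\beta)\| .
\end{equation}
\end{pro}

The second bounds the cost of a group of cycles. The price of the $r$ leading eigenvalues is paid once for the whole group.

\begin{thm}\label{thm:cost}
Let $\mathcal M$ be a finite set of completed cycles containing $k$ rounds in total. Suppose that for some $\J\subset\{1,\ldots,p\}$ and $a\ge1$,
\begin{equation}\label{eq:size}
|\J|+\sum_{m\in\mathcal M}\frac{\kappa}{\lambda_m^2}\big(\lambda_m\|\beta^{(m)}_{\J^c}\|_1+H_m\big)\le as .
\end{equation}
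Then for every integer $r\ge0$ these cycles use at most $Ck\sqrt{a\rho_r/\kappa}+4r\Lambda$ products.
\end{thm}

\subsection{Statistical accuracy}

Assume that for some $K\ge0$, a small $\vartheta>0$ and all $v\in\R^p$,
\begin{align}
\kappa\|v\|^2&\le\|Xv\|^2+\vartheta\kappa\|v\|_1^2/s,\label{eq:R1}\\
\delta\|Xv\|^2&\le2\bar\Delta_l(\beta^*+v,\beta^*)+\vartheta\kappa\|v\|_1^2/s+K.\label{eq:R2}
\end{align}
The first is a restricted eigenvalue condition. The second compares the loss with the single point $\beta^*$ and does not require convexity. For least squares it holds with $\delta=1$ and $K=0$.

Let $\epsilon=-\nabla l_0(X\beta^*)$ be the effective noise of \cite{SWJ}. Let $P_*$ project onto the column space of $X_{\J^*}$, and put $\xi=X^\top(I-P_*)\epsilon$. The noise and the bias are measured by
\begin{align*}
\mathcal N&=K+\|P_*\epsilon\|^2+\frac1\kappa\sum_j(|\xi_j|-\lambda/2)_+^2,\\
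b(\lambda)&=\sum_{j:\,|\beta_j^*|\le2\lambda/\kappa}\lambda|\beta_j^*|
+\sum_{j:\,|\beta_j^*|>2\lambda/\kappa}\frac{\lambda^2}{\kappa}\,\pi^2(\varrho^2|\beta_j^*|/\lambda),
\end{align*}
with $b(0)=0$. Note that $b(\lambda)\le2J^*\lambda^2/\kappa$.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:R1} and \eqref{eq:R2} hold with $\vartheta$ below a positive constant depending only on $\delta$, and that $\mathcal N\le s\lambda^2/\kappa$. Let $\beta^{(0)}$ be arbitrary and take
\[
R\ge\max\big\{\|X(\beta^{(0)}-\beta^*)\|^2,\ \kappa\|\beta^{(0)}-\beta^*\|_1^2/s,\ s\lambda^2/\kappa\big\}.
\]
Write $\mathcal E_t=\|X(\hat\beta_t-\beta^*)\|^2+\kappa\|\hat\beta_t-\beta^*\|^2$ and $F=\mathcal N+b(\lambda)$.

(i) For all integers $t,r\ge0$,
\[
\mathcal E_t\le CR\exp\Big(-\frac{ct}{r\Lambda+\sqrt{\rho_r/\kappa}}\Big)+CF .
\]

(ii) If $I_\Theta<\infty$, then for all integers $r\ge0$ and $t\ge8r\Lambda$,
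\begin{equation}\label{eq:main}
\mathcal E_t\le CR\exp\big(-ct\sqrt{\kappa/\rho_r}\big)+CF,
\end{equation}
where $c$ depends also on $I_\Theta$.
\end{thm}

The theorem is deterministic, and neither $r$ nor $\rho_r$ is an input of the algorithm. By part (ii), an error of order $F$ is reached after
\[
C\min_{r\ge0}\Big\{r\Lambda+\sqrt{\rho_r/\kappa}\,\log(2+R/F)\Big\}
\]
products, with $C$ depending on $\delta$ and $I_\Theta$. The choice $r=1$ gives the usual accelerated rate. For the Gaussian design of Example \ref{ex:factor}, that rate calls for at least order $\sqrt s$ products to halve the error, whereas $r=2$ gives $O(\log p+\log(2+R/F))$ products in total. Even the crude bound of Example \ref{ex:trace} gives an exponent of order $t^{3/2}\sqrt{\kappa/s}$ for $t\le s$, up to logarithms. This worst case has the same power $3/2$ as the rate for matrix games in \cite{KOS}.

As in \cite{SWJ}, call $\epsilon$ sub-Gaussian with scale $\sigma$ if $\E\exp(\langle\epsilon,u\rangle^2/\sigma^2)\le2$ for every unit vector $u$.

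\begin{cor}\label{cor}
Let $X$ be fixed, let $\epsilon$ be sub-Gaussian with scale $\sigma$, and let $K=0$. Take a large numerical constant $A$ and $0\le x\le s\log(ep/s)$. In each case below, $\mathcal N\le s\lambda^2/\kappa$ and the bound on $F$ hold together with the stated probability.

(i) If $\lambda=A\sigma\sqrt{\log(ep)}$, then $F\le C\sigma^2(J^*+x)+b(\lambda)$ with probability at least $1-2e^{-x}-(ep)^{1-A^2/4}$.

(ii) If $\lambda=A\sigma\sqrt{\log(ep/s)}$, then $F\le C\sigma^2(s/\kappa+x)+b(\lambda)$ with probability at least $1-2e^{-x}-(ep/s)^{1-A^2/4}$.
\end{cor}

For constant $\kappa$, case (ii) gives $F\lesssim\sigma^2s\log(ep/s)$, the order of the minimax lower bound in Theorem 1 of \cite{SWJ}. For the hard, SCAD and MCP rules, coefficients above a constant multiple of $\lambda/\kappa$ contribute nothing to $b(\lambda)$. If all nonzero coefficients are that large, case (i) gives the oracle order $\sigma^2J^*$. Error bounds of these types are due to \cite{Zh,BLT,FZ}.

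\begin{remark}[Comparison of regularity conditions]\label{rem:cond}
Consider Theorem 5 of \cite{SWJ} for iterative thresholding, and mark its parameters other than $\varepsilon$ with a tilde. Its kernel is $\tilde\varrho^2\|\cdot\|^2/2-l$ with $\tilde\varrho\ge\|X\|_2$. For the losses and penalties considered here, its condition implies that for all $v$,
\[
\tfrac\varepsilon2(\tilde\varrho^2\|v\|^2-\|Xv\|^2)+\tfrac{\tilde\delta}2\|Xv\|^2
\le2\bar\Delta_l(\beta^*+v,\beta^*)+\tilde\varrho\tilde\lambda\|v\|_1+\tilde K\tilde\lambda^2J^* .
\]
Use $2\bar\Delta_l\le\|Xv\|^2$ and let $v$ tend to infinity along a ray. This gives $X^\top X\succeq\kappa I$ with $\kappa=\varepsilon\tilde\varrho^2/(2+\varepsilon)$, so $p\le n$ and \eqref{eq:R1} holds. Young's inequality for the term in $\|v\|_1$ gives \eqref{eq:R2} with $s=J^*\ge1$, $\delta=1\wedge(\tilde\delta/2)$ and
\[
K=\{\tilde K+(2+\varepsilon)/(4\vartheta\varepsilon)\}\tilde\lambda^2J^* .
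\]
Our conditions are therefore weaker in this setting. For $\varepsilon\le1$ and fixed $\delta$, the case $r=0$ already improves the exponent from order $t\varepsilon$ to order $t\sqrt\varepsilon$. It is noted in \cite{SWJ} that their condition is needed only along the iterates, but it is not verified there for $p>n$.

Condition \eqref{eq:R1} follows from $\|Xv\|^2\ge\kappa\|v\|^2$ for all $k$-sparse $v$, where $k\ge s/(\vartheta\kappa)$. This is Maurey's argument; see \cite{Ol}. Let $\hat v$ be the average of $k$ independent unbiased one-sparse draws of magnitude $\|v\|_1$. Then $\kappa\|v\|^2\le\E\|X\hat v\|^2\le\|Xv\|^2+\|v\|_1^2/k$.
\end{remark}

\begin{remark}[Why the threshold must change]
Take least squares and a penalty that is eventually constant. Suppose that $X$ has rank $n$ and a null vector with no zero entry. Then some interpolator has all its entries in the flat part of the penalty. It is a fixed point of iterative thresholding, with prediction error $\|\epsilon\|^2$. Hence iterative thresholding at a fixed threshold has no guarantee from every starting point when $p>n$. Here $\lambda_0$ grows with the initial error.
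\end{remark}

\section{A lower bound for a prescribed spectrum}\label{sec:lower}

Consider noiseless least squares, $y=X\beta^*$. A method sees $y$, makes $t$ adaptively chosen products with $X$ or $X^\top$, and may do any other computation.

\begin{thm}\label{thm:lower}
Let $t\ge1$, $8t\le s\le p$, $\kappa\le1/2$ and $36\kappa\le\rho\le s/(6t)$. For every deterministic method there are an $s$-sparse $\beta^*\ne0$ and an $X\in\R^{p\times p}$ with columns of norm at most one, such that $\kappa I\preceq X^\top X\preceq\rho I$, at most $2t$ eigenvalues of $X^\top X$ exceed $\kappa$, and the output satisfies
\[
\|X(\hat\beta-\beta^*)\|^2\ge\tfrac18\exp\big(-6t\sqrt{\kappa/\rho}\big)\|X\beta^*\|^2 .
\]
\end{thm}

These instances satisfy the assumptions of Theorem \ref{thm:main} with $\beta^{(0)}=0$, $R=\|X\beta^*\|^2$ and $\lambda=F=0$. Fix a sequence $\bar\rho_1\ge\bar\rho_2\ge\cdots\ge\kappa$, and consider the designs with $\rho_r\le\bar\rho_r$ for all $r\ge1$. Whenever $\rho=\bar\rho_{2t}$ is in the stated range, the hard design belongs to this class by eigenvalue interlacing. The best exponent on the class thus lies between
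\[
ct\sqrt{\kappa/\bar\rho_{\lfloor t/(8\Lambda)\rfloor}}\qquad\text{and}\qquad 6t\sqrt{\kappa/\bar\rho_{2t}}
\]
for $8\Lambda\le t\le s/8$. By Example \ref{ex:trace}, the restriction $\rho\le s/(6t)$ is forced by the column normalization, up to logarithms.

\section{Summary}\label{sec:summary}

A Bregman surrogate that retains the curvature it has observed reaches the statistical precision at a speed determined by the whole restricted spectrum. For penalties whose bias vanishes on large coefficients, each large restricted eigenvalue is paid for only once, and the convergence accelerates. The bounds count products with the design and exclude the arithmetic spent on \eqref{eq:step}. The algorithm needs lower bounds on $\kappa$ and $\delta$, and upper bounds $s$ and $R$. We have not removed the logarithmic gap in the spectral index, and the lower bound does not cover randomized methods.

\appendix
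\section{Proofs}

\subsection{Proof of Proposition \ref{pro:cycle}}

The nonzero residuals $e_i$ of the entire run are mutually orthogonal and lie in the column space of $X$. A zero residual ends its round. Hence a round has at most $p+1$ steps. At its end put $\bar z=\sum_{k\in I}\alpha_kz_k$ and $\bar e=\sum_{k\in I}\alpha_ke_k$. By orthogonality,
\[
\bar z=X(\bar\beta-\gamma)-\bar e,\qquad \|\bar e\|^2=\Big(\sum_{k\in I}\|e_k\|^{-2}\Big)^{-1}\le\zeta^2H .
\]

Suppose the type is truncated. Then $Q(\beta_k)+\frac12\|z_k\|^2\le-H$ for $k\in I$, so $Q(\bar\beta)+\frac12\|\bar z\|^2\le-H$ by convexity. Since $\|\bar z\|^2\ge\frac12\|X(\bar\beta-\gamma)\|^2-\|\bar e\|^2$, we get $\Gamma\ge H/2$. Every doubled level is therefore at most $4\Gamma$. This proves termination and the bound on $H_m$.

Suppose the type is free. For $k\in I$, the point $\beta_k$ is a local, hence global, minimizer of $g_\Pi+\D_\phi(\cdot,\gamma)$, with $\Pi$ as at step $k$. So $-X^\top z_k-\nabla\phi(\beta_k)+\nabla\phi(\gamma)$ is a subgradient of $Q$ at $\beta_k$. Write $\eta=X(\beta-\gamma)$. Using $z_k\perp e_k$ and the three-point identity,
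\[
Q(\beta_k)-Q(\beta)+\langle z_k,z_k-\eta\rangle\le\langle\nabla\phi(\beta_k)-\nabla\phi(\gamma),\beta-\beta_k\rangle\le\D_\phi(\beta,\gamma).
\]
The left side is convex in $(\beta_k,z_k)$, so the bound holds for $(\bar\beta,\bar z)$. Finally,
\[
\langle\bar z,\bar z-\eta\rangle=\langle X(\bar\beta-\gamma),X(\bar\beta-\beta)\rangle-\langle\bar e,X(2\bar\beta-\gamma-\beta)\rangle+\|\bar e\|^2,
\]
which gives \eqref{eq:vi}. \qed

\subsection{Proof of Theorem \ref{thm:cost}}

The first lemma is the maximal inequality. Its proof is the dyadic argument of Rademacher and Menshov. Controlling the movement of entropic iterates in order to reuse a model is also central in \cite{KOS}.

\begin{lemma}\label{lem:max}
Let $\beta_0=\gamma,\beta_1,\ldots,\beta_N$ be the points of a round with level $H$ in cycle $m$, and write $\tau=\tau_m$. Then $\sum_{i=1}^N\D_\phi(\beta_i,\beta_{i-1})\le H$. Moreover, there is a nonnegative $Z\in\R^p$ such that
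\[
\max_i|\beta_{ij}|+\tau/p\le2(|\gamma_j|+\tau/p+Z_j)\quad\text{for all }j,\qquad \|Z\|_1\le\frac{C\Lambda^2H}{\varrho^2\tau}.
\]
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the function minimized at step $i$, and let $\Phi_0=-H+\D_\phi(\cdot,\gamma)$. Put $V_i=\min\Phi_i=\Phi_i(\beta_i)$. Since $\Pi$ increases, $\Phi_0\le\Phi_1\le\cdots$. Also $\Phi_i(\gamma)=0$ for $i\ge1$, so $-H=V_0\le\cdots\le V_N\le0$. Each $\Phi_i-\phi$ is convex, which gives $\Phi_i\ge V_i+\D_\phi(\cdot,\beta_i)$. Evaluating at $\beta_k$,
\begin{equation}\label{eq:mono}
\D_\phi(\beta_k,\beta_i)\le V_k-V_i\qquad(0\le i\le k\le N).
\end{equation}
The first claim follows by summing over consecutive steps.

Let $\chi_i\in\R^p$ have entries $(|\beta_{ij}|+\tau/p)^{1/2}$. By Taylor's formula and \eqref{eq:kernel},
\[
\D_\phi(\beta_k,\beta_i)\ge\frac{\varrho^2\tau}2\sum_j\frac{(\beta_{kj}-\beta_{ij})^2}{\chi_{kj}^2\vee\chi_{ij}^2}\ge\frac{\varrho^2\tau}2\|\chi_k-\chi_i\|^2 .
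\]
Choose an integer $d\le C\Lambda$ with $N<2^d$. Each $\chi_i-\chi_0$ is a sum of increments over dyadic subintervals of $[0,N]$, with at most one of each length $1,2,\ldots,2^{d-1}$. By Cauchy--Schwarz, $Z_j:=\max_i(\chi_{ij}-\chi_{0j})^2$ is at most $d$ times the sum of the squared $j$-th increments over all these dyadic intervals. For one length, the squared norms of the increments sum to at most $2H/(\varrho^2\tau)$ by \eqref{eq:mono}. Hence $\|Z\|_1\le2d^2H/(\varrho^2\tau)$. Finally, $\chi_{ij}^2\le2\chi_{0j}^2+2Z_j$.
\end{proof}

The second lemma passes from weights to subsets by leverage-score sampling, as in \cite{SS}.

\begin{lemma}\label{lem:sample}
If $\omega\in(0,1]^p$ and $r\ge1$, there is a set $\J$ with $|\J|\le2\|\omega\|_1+64r$ such that
\[
\eig_{2r}(X\diag(\omega)X^\top)\le2\eig_r(X_\J^\top X_\J).
\]
\end{lemma}

\begin{proof}
Assume the left side is positive. Let $U$ hold the top $2r$ orthonormal eigenvectors and $\Sigma$ the diagonal matrix of their eigenvalues. Put $y_j=\Sigma^{-1/2}U^\top X_j$, so that $\sum_j\omega_jy_jy_j^\top=I_{2r}$. Include each $j$ in $\J$ independently with probability $q_j=1\wedge\omega_j(1+16\|y_j\|^2)$, and let $Y=\sum_{j\in\J}(\omega_j/q_j)y_jy_j^\top$. Then
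\[
\E|\J|\le\|\omega\|_1+32r,\qquad
\E\|Y-I\|_F^2\le\sum_{j:\,q_j<1}\frac{\omega_j^2\|y_j\|^4}{q_j}\le\frac r8 .
\]
In some realization both quantities are at most twice these bounds. Then at most $r$ of the $2r$ eigenvalues of $Y$ are below $1/2$, so $\eig_r(Y)\ge1/2$. Since $\omega_j\le q_j$, we have $U^\top X_\J X_\J^\top U\succeq\Sigma^{1/2}Y\Sigma^{1/2}$, and the claim follows.
\end{proof}

We now prove the theorem. Let $Z^{(m)}$ be the sum of the vectors $Z$ over the rounds of cycle $m$. The levels of those rounds sum to at most $2H_m$. Define $\omega_j=1$ for $j\in\J$, and
\[
\omega_j=1\wedge\Big\{\frac2p+2\sum_{m\in\mathcal M}\frac{|\beta_j^{(m)}|+Z_j^{(m)}}{\tau_m}\Big\}\qquad(j\notin\J).
\]
Lemma \ref{lem:max} and \eqref{eq:size} give $\|\omega\|_1\le C_*as\Lambda^4$ for a constant $C_*\ge1$. Put $A=X\diag(\omega)^{1/2}$ and $L=4C_*a\rho_r$. For $r\ge1$, Lemma \ref{lem:sample} applied to $\omega/(2C_*a)$ gives $\eig_{2r}(AA^\top)\le L$. For $r=0$ we have $\|A\|_2^2\le L$.

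For a step $i$ of any of these rounds, let $v_i=\diag(\omega)^{-1/2}(\beta_i-\beta_{i-1})$. By Lemma \ref{lem:max} and the choice of $\omega$, we have $\varphi''\ge\varrho^2/\omega_j$ between $\beta_{i-1,j}$ and $\beta_{ij}$. Hence
\begin{equation}\label{eq:energy}
\sum_i\|v_i\|^2\le2H/\varrho^2\qquad\text{in each round.}
\end{equation}
Before step $i$, the vector $X(\beta_{i-1}-\gamma)$ is in the range of $\Pi$, so $e_i=(I-\Pi)Av_i$. After step $i$, the vector $Av_i$ is in the range of $\Pi$. Call the step \emph{exceptional} if $\|e_i\|^2>4L\|v_i\|^2$, and \emph{ordinary} otherwise.

\emph{Ordinary steps.} Suppose a round has $N'\ge1$ ordinary steps of one type before its last step. The stopping test failed after them. By Cauchy--Schwarz and \eqref{eq:energy}, with sums over these steps,
\[
\frac1{\zeta^2H}>\sum\|e_i\|^{-2}\ge\frac{N'^2}{\sum\|e_i\|^2}\ge\frac{N'^2\varrho^2}{8LH}.
\]
So a round has at most $1+2\sqrt{8L}/(\zeta\varrho)\le C\sqrt{a\rho_r/\kappa}$ ordinary steps.

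\emph{Exceptional steps.} There are none if $r=0$. Let $r\ge1$, and suppose there are $B>2r$ of them in all the rounds together. In chronological order, collect their vectors $u_i$ in a matrix $U$ and their vectors $v_i/\|v_i\|$ in a matrix $V$. Then $U^\top AV$ is triangular, with diagonal entries $\|e_i\|/\|v_i\|>2\sqrt L$. The columns of $U$ are orthonormal, and $\det(V^\top V)\le1$ by Hadamard's inequality. Since $\|A\|_2^2\le p$,
\[
(4L)^B<\det(U^\top AV)^2\le\det(V^\top V)\prod_{i\le B}\eig_i(AA^\top)\le p^{2r}L^{B-2r}.
\]
Thus $4^B\le(p/\kappa)^{2r}$. In all cases there are at most $2r\Lambda$ exceptional steps.

Counting two products for each step and two for each cycle completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Define
\begin{gather*}
S_m=\{j:|\beta_j^*|>2\lambda_m/\kappa\},\qquad |v|_m=\lambda_m\|v_{S_m^c}\|_1,\qquad B_m=s\lambda_m^2/\kappa,\qquad F_m=\mathcal N+b(\lambda_m),\\
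E_m=\|X(\beta^{(m)}-\beta^*)\|^2+\tfrac\delta4|\beta^{(m)}-\beta^*|_m,\qquad W_m=E_m+12\zeta H_{m-1}.
\end{gather*}
Then $|v|_{m+1}\le|v|_m$, $B_{m+1}\ge\theta B_m$, $F_m\le3B_m$ and $W_0\le3R=3B_0$. We show by induction that every cycle ends and that
\begin{equation}\label{eq:rec}
W_m\le C_1B_m,\qquad W_{m+1}\le qW_m+C_2F_m,\qquad q=1-\delta^2/4 .
\end{equation}
In Steps 1--4, $C_0$ denotes numerical constants independent of $c_0$, $C_1$ and $\vartheta$. We choose $c_0$ first, then $C_2=C_0/\zeta$, then $C_1=3\vee(24C_2/\delta^2)$, and $\vartheta$ last. With this $C_1$, the two inequalities in \eqref{eq:rec} imply $W_{m+1}\le\theta C_1B_m\le C_1B_{m+1}$. It therefore suffices to derive termination and the second inequality from the first.

Write $\gamma=\beta^{(m)}$, $h=\gamma-\beta^*$, $E=E_m$, $b_m=b(\lambda_m)$ and $G=\nabla l_0(X\gamma)+\epsilon$. Thus $\|G\|\le\|Xh\|$.

\emph{Step 1: consequences of the regularity conditions.}
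Since $\|v\|_1\le\sqrt s\|v\|+|v|_m/\lambda_m$, condition \eqref{eq:R1} with $\vartheta\le1/4$ gives
\begin{equation}\label{eq:l2}
\sqrt\kappa\|v\|\le2\|Xv\|+2\sqrt{\vartheta/B_m}\,|v|_m\qquad\text{for all }v.
\end{equation}
For small $\vartheta$ we have $\vartheta|h|_m^2/B_m\le16\vartheta C_1E/\delta^2\le\zeta E$. Taking also $32\vartheta\le\zeta$, we obtain
\begin{equation}\label{eq:h}
\kappa\|h\|^2\le16E,\qquad \vartheta\kappa\|h\|_1^2/s\le3\zeta E .
\end{equation}
Because $\langle G,Xh\rangle=2\bar\Delta_l(\gamma,\beta^*)$, condition \eqref{eq:R2} yields
\begin{equation}\label{eq:contract}
\|Xh-\delta G\|^2\le(1-\delta^2+6\zeta)E+2K .
\end{equation}

\emph{Step 2: the kernel.}
Let $y_j=\kappa|h_j|/\lambda_m$. The integral of $(|u|+\tau_m/p)^{-1}$ over an interval of length $|h_j|$ is at most $2\log(1+p\Lambda y_j)\le4\Lambda+2y_j$. Since $\varrho^2\tau_m=\zeta\lambda_m/\Lambda$, the second term of \eqref{eq:kernel} contributes at most $4\zeta\lambda_m|h_j|+2\zeta\kappa h_j^2$ to $\D_\varphi(\beta_j^*,\gamma_j)$. This is at most $6\zeta\kappa h_j^2$ if $y_j\ge1$. If $y_j<1$ and $j\in S_m$, then $|u|\ge\tau_m$ between $\beta_j^*$ and $\gamma_j$, so $\varphi''\le2\varrho^2$ there. Consequently
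\begin{equation}\label{eq:D}
\D_\phi(\beta^*,\gamma)\le7\zeta\kappa\|h\|^2+4\zeta|h|_m\le C_0\zeta E/\delta .
\end{equation}

\emph{Step 3: noise and penalty.}
The treatment of the weights follows the multistage analyses of \cite{Zh,FZ}. We have $\langle\epsilon,Xv\rangle=\langle P_*\epsilon,Xv\rangle+\langle\xi,v\rangle$, and $\xi$ vanishes on $\J^*\supset S_m$. Hence
\begin{equation}\label{eq:noise}
|\langle\epsilon,Xv\rangle|\le\sqrt{\mathcal N}\,(\|Xv\|+\sqrt\kappa\|v\|)+\tfrac12|v|_m .
\end{equation}
Since $\pi$ is $1$-Lipschitz,
\begin{equation}\label{eq:w}
\begin{aligned}
w_j&\le\lambda_m\pi(\varrho^2|\beta_j^*|/\lambda_m)+\zeta\kappa|h_j| &&(j\in S_m),\\
\lambda_m\ge w_j&\ge(1-2\zeta)\lambda_m-\zeta\kappa|h_j| &&(j\notin S_m).
\end{aligned}
\end{equation}
Bound $|\beta_j^*+v_j|-|\beta_j^*|$ from below by $-|v_j|$ on $S_m$, and by $|v_j|-2|\beta_j^*|$ elsewhere. Then
\[
\sum_jw_j(|\beta_j^*+v_j|-|\beta_j^*|)\ge\tfrac78|v|_m-2b_m-(\sqrt{b_m}+4\zeta\sqrt E)\sqrt\kappa\|v\| .
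\]
Put $T=\sqrt{\mathcal N}+\sqrt{b_m}+4\zeta\sqrt E$. As $T\le(3+\sqrt{C_1})\sqrt{B_m}$, inequality \eqref{eq:l2} gives $T\sqrt\kappa\|v\|\le2T\|Xv\|+\frac18|v|_m$ for small $\vartheta$. Also $3T\|Xv\|\le\zeta\|Xv\|^2+7F_m/\zeta+108\zeta E$. Combining these bounds with \eqref{eq:noise}, we get for every $v$
\begin{equation}\label{eq:Q}
Q(\beta^*+v)-Q(\beta^*)\ge\delta\langle G,Xv\rangle+\tfrac\delta4|v|_m-\zeta\|Xv\|^2-C_0(\zeta E+F_m/\zeta).
\end{equation}
In the other direction, $Q(\gamma)=0$ together with \eqref{eq:h}, \eqref{eq:noise} and \eqref{eq:w} gives
\[
-Q(\beta^*)\le\delta\Big\{\|Xh\|^2+|\langle\epsilon,Xh\rangle|+\sum_jw_j|h_j|\Big\}\le C_0(E+F_m).
\]
Add $\frac14\|X(v-h)\|^2\ge\frac18\|Xv\|^2-\frac14E$ to \eqref{eq:Q} and minimize over $v$. Since $\zeta\le1/16$ and $\|G\|^2\le E$, this shows $\Gamma\le C_0(E+F_m/\zeta)$. By Proposition \ref{pro:cycle} the cycle ends, and
\begin{equation}\label{eq:H}
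H_m\le H_{m-1}/2+C_0(E+F_m/\zeta).
\end{equation}

\emph{Step 4: contraction.}
Let $\bar h=\beta^{(m+1)}-\beta^*$ and apply \eqref{eq:vi} with $\beta=\beta^*$. Its last term is at most $\zeta(\|X\bar h\|^2+E+2H_m)$. With \eqref{eq:D} and \eqref{eq:Q},
\[
(1-2\zeta)\|X\bar h\|^2+\tfrac\delta4|\bar h|_m\le\langle Xh-\delta G,X\bar h\rangle+2\zeta H_m+C_0(\zeta E/\delta+F_m/\zeta).
\]
Bound the inner product by half the sum of the squared norms, and use \eqref{eq:contract} and $K\le F_m$. This gives
\[
E_{m+1}\le(1-\delta^2+C_0\zeta/\delta)E+6\zeta H_m+C_0F_m/\zeta .
\]
Adding $12\zeta H_m$ and using \eqref{eq:H},
\[
W_{m+1}\le(1-\delta^2+C_0\zeta/\delta)E+9\zeta H_{m-1}+C_0F_m/\zeta .
\]
For small $c_0$ the coefficient of $E$ is at most $q$, and $9/12\le q$. This proves \eqref{eq:rec}.

\emph{Step 5: counting products.}
We have $F_m\le F+b(\mu_m)$ and $b(\mu_m)\le2\theta^mR$. Since $q<\theta$, the recursion \eqref{eq:rec} gives $W_m\le C(\theta^mR+F)$. Let $\hat\beta_t=\beta^{(M)}$, where $M$ is the number of completed cycles. By \eqref{eq:h},
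\begin{equation}\label{eq:acc}
\mathcal E_t\le17E_M\le C(\theta^MR+F).
\end{equation}
Cycles $0,\ldots,M$ together use more than $t$ products. They halve the level $M+1$ times, and $H_M\le W_{M+1}/(12\zeta)\le CR$. So they double it at most $M+C$ times, and contain at most $C(M+1)$ rounds.

Take $\J=\J^*$ in \eqref{eq:size}. The term of cycle $m$ is at most $C\kappa(W_m+F_m)/\lambda_m^2$, which is at most $Cs$. Applying Theorem \ref{thm:cost} to each cycle separately gives
\[
t\le C(M+1)\big(\sqrt{\rho_r/\kappa}+r\Lambda\big).
\]
With \eqref{eq:acc}, this proves (i).

For (ii) we may assume $F\le\theta^MR$, since otherwise \eqref{eq:acc} suffices. Then $\sum_{m\le M}\kappa F/\mu_m^2\le Cs$. With $x_{jm}=\kappa|\beta_j^*|/\mu_m$,
\[
\sum_{m\ge0}\frac{\kappa b(\mu_m)}{\mu_m^2}
=\sum_{j\in\J^*}\sum_{m\ge0}\big\{x_{jm}1_{x_{jm}\le2}+\pi^2(\zeta x_{jm})1_{x_{jm}>2}\big\}\le C(1+I_\Theta)s .
\]
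Indeed, $x_{jm}$ grows geometrically in $m$ with ratio $\theta^{-1/2}\in(1,2)$. The terms with $x_{jm}\le2/\zeta$ have a bounded sum, and the others sum to at most $CI_\Theta$ because $\pi$ is nonincreasing.

Next divide the recursion in \eqref{eq:rec} by $\mu_m^2$:
\[
\theta\,\frac{W_{m+1}}{\mu_{m+1}^2}\le q\,\frac{W_m}{\mu_m^2}+C_2\frac{F_m}{\mu_m^2}.
\]
Sum over $m\le M$, and use $\theta-q=\delta^2/8$ and $\kappa W_0/\mu_0^2\le3s$. We obtain
\[
\sum_{m\le M}\frac{\kappa(W_m+F_m)}{\mu_m^2}\le C(1+I_\Theta)s .
\]
As $\lambda_m\ge\mu_m$, condition \eqref{eq:size} holds for $\mathcal M=\{0,\ldots,M\}$ with $a=C(1+I_\Theta)$. A single application of Theorem \ref{thm:cost} gives
\[
t\le C(M+1)\sqrt{(1+I_\Theta)\rho_r/\kappa}+4r\Lambda .
\]
If $t\ge8r\Lambda$, then $M+1\ge ct\sqrt{\kappa/\rho_r}$, and \eqref{eq:acc} gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor}}

For a unit vector $u$, $\mathbb P(|\langle\epsilon,u\rangle|>z)\le2e^{-z^2/\sigma^2}$. The unit sphere of the range of $P_*$ has a $1/2$-net of size at most $5^{J^*}$. Hence $\|P_*\epsilon\|^2\le4\sigma^2(J^*\log5+x)$ with probability at least $1-2e^{-x}$.

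Each $\xi_j$ obeys the same tail bound, because $\|(I-P_*)X_j\|\le1$. In case (i), a union bound gives $\|\xi\|_\infty\le\lambda/2$ except with probability $2p(ep)^{-A^2/4}\le(ep)^{1-A^2/4}$. In case (ii), integrating the tail gives $\E(|\xi_j|-\lambda/2)_+^2\le2\sigma^2(ep/s)^{-A^2/4}$. By Markov's inequality, $\sum_j(|\xi_j|-\lambda/2)_+^2\le\sigma^2s$ except with probability $(ep/s)^{1-A^2/4}$.

The bounds on $F$ follow. So does $\mathcal N\le s\lambda^2/\kappa$ for large $A$, since $x\le s\log(ep/s)$ and $\kappa\le1$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the resisting oracle of Nemirovsky \cite{Ne}. As in \cite{KS}, its hidden directions are spread over many coordinates in order to control the column norms.

Define $\alpha>0$ by $1-\alpha^2=3\sqrt{\kappa/\rho}\le1/2$. Put $x_i=\alpha^i$ for $1\le i\le2t$, $Z=\sum_{i=1}^{2t}x_i^2$ and $x_0=\sqrt Z$. For $0\le i<2t$ let
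\[
a_i=\frac{\sqrt\kappa}{x_ix_{i+1}}\sum_{k>i}x_k^2\le\frac{\sqrt\kappa}{1-\alpha^2}=\frac{\sqrt\rho}3 .
\]
Let $v_0,\ldots,v_{2t}$ be orthonormal vectors, chosen below, that are supported on the first $s$ coordinates and satisfy $\|v_i\|_\infty^2\le2/s$. Set
\[
Y=\sum_{i<2t}a_i(v_iv_{i+1}^\top-v_{i+1}v_i^\top),\qquad X=\sqrt\kappa I+Y,\qquad \beta^*=\sum_ix_iv_i .
\]
The definition of $a_i$ gives $\langle v_i,Y\beta^*\rangle=-\sqrt\kappa x_i$ for $i\ge1$ and $\langle v_0,Y\beta^*\rangle=\sqrt\kappa x_0$. Hence $y=X\beta^*=2\sqrt{\kappa Z}\,v_0$.

The matrix $Y$ is skew-symmetric, so $X^\top X=\kappa I+Y^\top Y$. Its rank is even and hence at most $2t$, and $\|Y\|_2^2\le4\rho/9$. This gives the stated spectrum. Each column of $X$ has squared norm at most
\[
\kappa+\frac{4\rho}9\cdot\frac{2(2t+1)}s\le\frac12+\frac{8\rho t}{3s}\le1 .
\]

Choose $v_0$ first and reveal $y$. After the $i$-th query vector is given, choose $v_i$ orthogonal to all queries so far and to $v_0,\ldots,v_{i-1}$. All later $v_k$ will be orthogonal to that query too, so its product with $X$ or $X^\top$ depends only on $v_0,\ldots,v_i$. After the output $\hat\beta$ is given, choose $v_{t+1},\ldots,v_{2t}$ orthogonal also to $\hat\beta$.

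Each choice imposes at most $3t+1\le s/2$ homogeneous linear constraints. An extreme point of the corresponding section of $[-1,1]^s$ has at least $s/2$ entries equal to $\pm1$. Normalizing it gives a unit vector with the required bound on its entries.

Finally,
\[
\|X(\hat\beta-\beta^*)\|^2\ge\kappa\sum_{i>t}x_i^2=\frac{\kappa Z\alpha^{2t}}{1+\alpha^{2t}}\ge\frac{\alpha^{2t}}8\|y\|^2,
\]
and $\alpha^2\ge\exp(-6\sqrt{\kappa/\rho})$. \qed

\end{document}
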